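# On the Initial Level of Auxiliary Supermartingales for Stochastic Control under Quantile Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled process misses a moving target with probability at most $m$ at each deterministic time. How likely is it to miss the target at some time? This probability is the least initial level of the auxiliary supermartingale used in dynamic programming. We consider Itô processes in $\mathbb R^d$ with bounded drift and instantaneous covariance between $I$ and $KI$, and convex targets imposed on a time window bounded away from zero. As $m\to0$, the level is at most $m(\log\frac1m)^{(d+1)\kappa/2+o(1)}$, where $\kappa=K+\sqrt{K^2-K}$. The controls may be path-dependent and the targets may move arbitrarily. We construct volatility controls showing that the worst-case exponent is indeed of order $dK$. On suitably shrinking windows it is exactly $(d-1)\kappa/2$. Applications to floor, drawdown and value-at-risk constraints are given.

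## 1 Introduction

Constraints in expectation are a standard way to limit risk in stochastic control. To apply the dynamic programming principle (DPP), one usually adds a martingale to the state, which records the remaining constraint level [1, 2]. See [3] for countably many constraints and [4] for recent work on the associated Hamilton–Jacobi–Bellman equation. Running constraints on the law of the state can also be treated by mean-field methods [5].

Chow, Yu and Zhou [6] proposed to handle a whole family of constraints $E[\eta_s]\le m$ with one supermartingale $M\ge\eta$. Their applications include the quantile constraint $P(X_s\notin G(s))\le m$ for all $s$. Lemma 2.1 of [6] asserts that $M$ can start from $m$. For $m>0$ this is not true in general (Remark 2.1 below). Under a quantile constraint, the least possible starting level is the probability that the target is missed at some time. This paper asks how much larger than $m$ that level can be.

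Date-by-date and whole-path constraints have been compared for finitely many dates in complete markets [7], in Lévy models [8], and for linear Gaussian systems [9]. Boole's inequality loses a factor equal to the number of dates, so it gives nothing in continuous time. For Brownian motion and convex targets, the worst-case order $m(\log\frac1m)^{(d+1)/2}$ follows from classical crossing estimates for square-root boundaries [10]. We know of no comparable bound that is uniform over controlled volatilities and moving targets.

Let $K$ be the squared ratio of the largest to the smallest volatility, and put $\kappa=K+\sqrt{K^2-K}$. For bounded drifts, and convex targets imposed away from the initial time, we prove the following as $m\to0$.

(i) The starting level $m(\log\frac1m)^{(d+1)\kappa/2+o(1)}$ always suffices.

(ii) On a fixed time window, the exponent cannot be less than $\max\{\frac{d+1}2,\frac{d-1}2\kappa,\frac K5-\frac12\}$. Volatility control can thus change the power of the logarithm, even for one asset and a continuous floor.

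(iii) On windows of length $(\log\frac1m)^{-4K}$, the worst-case exponent is exactly $\frac{d-1}2\kappa$.

We do not determine the exact exponent on a fixed window when $K>1$.

The upper bounds rest on a doubling estimate for the tails of Itô processes. The lower bounds use controls that follow a power-law path with high volatility and switch to low volatility once they lose it. Both are stochastic counterparts of the reverse Hölder argument and the power-law example of Cannarsa and Cardaliaguet [11] for Hamilton–Jacobi equations. We also use the known extremal distribution function for bounded volatility [12, 13] and Dudley's net for convex sets [14].

Sect. 2 states the main results and proves the upper bounds. Sect. 3 constructs the controls for the lower bounds and relates the results to DPP. Sect. 4 contains financial applications, and Sect. 5 concludes.

## 2 General Framework

### 2.1 Notations and Preliminaries

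We rescale time and space so that the horizon and the lower volatility bound equal $1$. Fix $d\ge1$, $K\ge1$ and $\bar\mu\ge0$.

**Assumption 2.1.** On a filtered probability space with trivial $\mathcal F_0$ and a $d$-dimensional Brownian motion $W$,
$$X_t=\int_0^t\mu_r\,dr+\int_0^t\sigma_r\,dW_r,\qquad t\in[0,1],$$
where $\mu,\sigma$ are progressively measurable, $|\mu|\le\bar\mu$ and $I\le\sigma\sigma^\top\le KI$.

Let $\mathcal X$ be the class of these processes. We write $L=\log(1/m)$, and $\bar\Phi=1-\Phi$ for the standard normal tail. Constants $c,C>0$ may change from line to line. They depend on the fixed parameters, but never on $m$, the process or the target.

The roots of $b^2-2Kb+K=0$ are
$$b_*=K-\sqrt{K^2-K}\in(\tfrac12,1],\qquad \kappa=K+\sqrt{K^2-K}\in[K,2K-\tfrac12).$$
For $b\in(\frac12,1)$ we always put $a=2b-1$. Then
$$\frac{b^2}a>K\ \text{ if }b<b_*,\qquad \frac{b^2}a<K\ \text{ if }b>b_*,\qquad \frac12+\frac1{2a}=\frac ba\to\kappa\ \text{ as }b\to b_*.\tag{1}$$

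We repeatedly use the exponential martingale inequality, also in conditional form. It states that a continuous martingale $Z$ with $Z_0=0$ and $\langle Z\rangle\le v$ satisfies $P(\sup Z\ge y)\le e^{-y^2/(2v)}$ for $y\ge0$.

### 2.2 Problem Formulation and Main Results

Let $0<t_*<1$. A *target* on $[t_*,1]$ is any family $G=(G(s))_{s\in[t_*,1]}$ of deterministic closed convex subsets of $\mathbb R^d$. The quantile constraint is
$$P(X_s\notin G(s))\le m\qquad\text{for all }s\in[t_*,1].\tag{2}$$
Put $\eta_s=\mathbf 1_{\{X_s\notin G(s)\}}$ for $s\ge t_*$, and $\eta_s=0$ otherwise.

**Definition 2.1** (following [6]). Let $\mathcal M^+_y(X,G)$ be the set of supermartingales $M$ with $M_0\le y$ and $M_s\ge\eta_s$ a.s. for each $s\in[0,1]$.

Define
$$\pi(X,G)=\sup_{S\subset[t_*,1]\text{ finite}}P\big(X_s\notin G(s)\text{ for some }s\in S\big).$$
If $\{(s,x):x\notin G(s)\}$ is open in $[t_*,1]\times\mathbb R^d$, then path continuity shows that $\pi(X,G)$ is the probability of missing the target at some time.

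**Lemma 2.1.** *The set $\mathcal M_y^+(X,G)$ is non-empty if and only if $y\ge\pi(X,G)$.*

*Proof.* Let $M\in\mathcal M_y^+(X,G)$ and let $S$ be finite. Let $\tau$ be the first date in $S$ with $\eta_\tau=1$, or $\max S$ if there is none. Then $E[\eta_\tau]\le E[M_\tau]\le y$, so $\pi(X,G)\le y$.

Conversely, take increasing finite sets $S_n$ that approach the supremum. Let $F$ be the event that the target is missed at a date in $\bigcup_nS_n$. By maximality, $\{\eta_s=1\}\subset F$ a.s. for each $s$. Hence $M_s=P(F\mid\mathcal F_s)$ dominates $\eta$ and starts from $\pi(X,G)$. ∎

**Remark 2.1.** Take uncontrolled scalar Brownian motion, $\eta_s=\mathbf 1_{\{W_s>1\}}$ on $[0,1]$, and $m=\bar\Phi(1)$. The assumptions of [6] hold, and $E[\eta_s]\le m$ for all $s$. By the reflection principle and the argument above, a dominating supermartingale must start from at least $2m$. Thus Lemma 2.1 of [6] fails as stated: its proof replaces a supremum over stopping times by one over deterministic times. This gap does not arise for the almost sure constraints treated in [6], since $m=0$ gives $\pi=0$.

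The quantity of interest is therefore
$$\Pi(m,t_*)=\sup\{\pi(X,G):\ X\in\mathcal X\text{ and the target }G\text{ satisfy (2)}\}.$$

**Theorem 2.1.** *Fix $t_*\in(0,1)$ and $\varepsilon>0$. For all sufficiently small $m$,*
$$mL^{\kappa_d-\varepsilon}\le\Pi(m,t_*)\le mL^{\frac{d+1}2\kappa+\varepsilon},\qquad \kappa_d:=\max\Big\{\frac{d+1}2,\ \frac{d-1}2\kappa,\ \frac K5-\frac12\Big\}.$$

**Theorem 2.2.** *Fix $\varepsilon>0$. For all sufficiently small $m$,*
$$mL^{\frac{d-1}2\kappa-\varepsilon}\le\Pi\big(m,1-L^{-4K}\big)\le mL^{\frac{d-1}2\kappa+\varepsilon}.$$

In both theorems, the lower bounds are achieved by martingales in the Brownian filtration with $\sigma\in\{I,\sqrt K I\}$, and by half-spaces that move continuously.

**Remark 2.2.** Both exponents in Theorem 2.1 lie between $dK/8$ and $2dK$. They coincide for $K=1$, and their ratio is at most $(d+1)/(d-1)$ for $d\ge2$.

The restrictions on the target are needed already for scalar Brownian motion. If $t_*=0$, the target $(-\infty,u\sqrt s]$ is missed almost surely for every $u$, by the law of the iterated logarithm. If convexity is dropped, take the complement of a tiny interval around $0$. Then $m$ is arbitrarily small while $\pi$ stays bounded below.

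The upper bounds require two auxiliary results. In both, $Y=Y_0+Z+A$ is a real process, $Z$ is a continuous martingale with $d\langle Z\rangle_t=\varsigma_t^2dt$ and $1\le\varsigma^2\le K$, and $A$ is continuous, adapted and non-decreasing. Put $c_0=2/(1+\sqrt K)$. The first lemma is essentially known [12, 13], and we include its short proof.

**Lemma 2.2.** *For $r<s$, $x\in\mathbb R$ and $y\ge0$,*
$$c_0\bar\Phi(y)\,P\big(Y_r\ge x-y\sqrt{s-r}\big)\le P(Y_s>x),\tag{3}$$
$$P\Big(\max_{t\le s}Y_t>x\Big)\le(1+\sqrt K)\,P(Y_s>x).\tag{4}$$

*Proof.* Let $\psi(w)=c_0\Phi(w)$ for $w\le0$, and $\psi(w)=1-c_0\sqrt K\,\bar\Phi(w/\sqrt K)$ for $w>0$. This function is $C^2$ and increases from $0$ to $1$. It satisfies $\psi''=-w\psi'$ for $w\le0$ and $\psi''=-w\psi'/K$ for $w>0$. Hence $w\psi'+\varsigma^2\psi''\ge0$.

By Itô's formula, $\psi((Y_t-x)/\sqrt{s-t})$ is a bounded submartingale on $[r,s)$. Letting $t\uparrow s$ gives
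$$P(Y_s\ge x\mid\mathcal F_r)\ge\psi\big((Y_r-x)/\sqrt{s-r}\big).$$
Applying this at levels decreasing to $x$, we may replace $Y_s\ge x$ by $Y_s>x$. This proves (3).

In particular, $P(Y_s>x\mid\mathcal F_r)\ge c_0/2$ on $\{Y_r>x\}$. Decompose according to the first date of a finite grid in $[0,s]$ at which $Y>x$, and then refine the grid. This gives (4). ∎

The next lemma is the main estimate.

**Lemma 2.3.** *Fix $b\in(\frac12,b_*)$, $B\ge0$ and $t_*\in(0,1)$. Let $s\in[t_*,1]$, and suppose that $A_s-A_r\le B(s-r)$ for all $r\in[s-t_*,s]$. Then, for all $x\in\mathbb R$ and $0<\delta\le\sqrt{t_*}$,*
$$P(Y_s>x-\delta)\le C\,P(Y_s>x)+\exp(-c\,\delta^{-2a}),\tag{5}$$
*where $c,C$ depend only on $K,b,B,t_*$.*

*Proof.* As $\theta\downarrow1$,
$$\Theta:=\frac{(\theta^b-1)^2}{\theta^a(\theta-1)(\theta^a-1)}\longrightarrow\frac{b^2}a>K.$$
Fix $\theta>1$ with $\Theta>K$. Put $\tau_j=\theta^j\delta^2$ and $\gamma_j=\theta^{bj}\delta$ for $j\ge0$, and $\tau_{-1}=\gamma_{-1}=0$. Let $n$ be the largest index with $\tau_n\le t_*$.

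The points $(\tau_j,\gamma_j)$ lie on an increasing concave graph. Hence the slopes $v_j=(\gamma_j-\gamma_{j-1})/(\tau_j-\tau_{j-1})$ are positive and decreasing. Set $Q_{-1}=0$ and
$$Q_j=\sum_{i=0}^jv_i^2(\tau_i-\tau_{i-1})=1+\frac{(\theta^b-1)^2}{\theta-1}\cdot\frac{\theta^{aj}-1}{\theta^a-1}.$$
These numbers do not depend on $\delta$, and $Q_{j-1}\sim\Theta\theta^{aj}$ as $j\to\infty$.

For $0\le j\le n$, define
$$E_j=\{Y_{s-\tau_j}\ge x-\delta-\gamma_j-B\tau_j\},\qquad F_j=\{Z_s-Z_{s-\tau_i}>\gamma_i\text{ for all }0\le i\le j\},$$
and let $F_{-1}$ be the sure event. If $Y_s>x-\delta$ and $E_i$ fails, then $Z_s-Z_{s-\tau_i}>\gamma_i$. Considering the least $j$ for which $E_j$ holds, we get
$$\{Y_s>x-\delta\}\subset F_n\cup\bigcup_{j=0}^n(E_j\cap F_{j-1}).\tag{6}$$

On $F_j$, summation by parts gives
$$\sum_{i=0}^jv_i\big(Z_{s-\tau_{i-1}}-Z_{s-\tau_i}\big)\ge\sum_{i=0}^{j-1}(v_i-v_{i+1})\gamma_i+v_j\gamma_j=Q_j.$$
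The left side is a stochastic integral over $[s-\tau_j,s]$ with quadratic variation at most $KQ_j$. Therefore
$$P(F_j\mid\mathcal F_{s-\tau_j})\le e^{-Q_j/(2K)}.$$

The event $E_j$ belongs to $\mathcal F_{s-\tau_{j-1}}$, and $(\delta+\gamma_j+B\tau_j)/\sqrt{\tau_j}\le\theta^{aj/2}+1+B$. By (3),
$$P(E_j\cap F_{j-1})\le\frac{e^{-Q_{j-1}/(2K)}}{c_0\bar\Phi(\theta^{aj/2}+1+B)}\,P(Y_s>x).$$
The fraction does not depend on $\delta$. It equals $\exp\{-\frac12(\Theta/K-1+o(1))\theta^{aj}\}$, so it is summable over $j\ge0$. Finally, $\theta^{n+1}\delta^2>t_*$ gives $Q_n\ge c\delta^{-2a}$. Now (5) follows from (6). ∎

*Proof of the upper bounds in Theorems 2.1 and 2.2.*

*Step 1: half-spaces.* Fix $b\in(\frac12,b_*)$, and let $m$ be small. Put
$$R=2\sqrt{dKL},\qquad\delta=c_1L^{-1/(2a)}.$$
Then $P(\sup_t|X_t|>R)\le m$ and $R/\delta\le CL^{b/a}$.

For a unit vector $e$, the process $Y^e_t=e\cdot X_t+\bar\mu t$ satisfies the hypotheses of both lemmas, with $B=2\bar\mu$. Choose $c_1$ so small that the last term of (5), evaluated at $3\delta$, is at most $m$. By (4) and (5), for $s\in[t_*,1]$,
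$$P(Y^e_s>x)\le m\quad\Longrightarrow\quad P\Big(\max_{r\le s}Y^e_r>x-3\delta\Big)\le Cm.\tag{7}$$

*Step 2: Dudley's net.* Let $\mathcal N$ be a $\sqrt{R\delta}$-net of the sphere $\{|p|=3R\}$, with at most $C(R/\delta)^{(d-1)/2}$ points. We claim that if $G$ is non-empty, closed and convex, $z\notin G$ and $|z|\le R$, then
$$\operatorname{dist}(p,G)\ge|p-z|-\delta\qquad\text{for some }p\in\mathcal N.\tag{8}$$

To see this, choose a unit vector $e$ with $G\subset\{y:e\cdot(y-z)\le0\}$. The ray from $z$ in direction $e$ meets the sphere at distance at least $2R$ from $z$. Take $p\in\mathcal N$ within $\sqrt{R\delta}$ of the meeting point, and put $\ell_0=e\cdot(p-z)$. Then $\operatorname{dist}(p,G)\ge\ell_0\ge R$ and $|p-z|^2\le\ell_0^2+R\delta\le(\ell_0+\delta)^2$. This proves (8).

*Step 3: a fixed window.* Assume (2) and fix a finite set $S\subset[t_*,1]$. For $p\in\mathcal N$ and $\ell\in\delta\mathbb Z\cap(0,4R]$, let $s=s(p,\ell)$ be the last date in $S$ with
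$$\operatorname{dist}(p,G(s))\ge\ell+\bar\mu s.$$
Pairs with no such date are discarded. By separation, there is a unit vector $e=e(p,\ell)$ with $G(s)\subset\{y:e\cdot y\le e\cdot p-\ell-\bar\mu s\}$. Thus $P(Y^e_s>e\cdot p-\ell)\le m$. By (7), the event
$$E(p,\ell)=\Big\{\max_{r\le s}Y^e_r>e\cdot p-\ell-3\delta\Big\}$$
has probability at most $Cm$.

Suppose that $X_r\notin G(r)$ and $|X_r|\le R$ for some $r\in S$. Take $p$ from (8), and let $\ell$ be the largest multiple of $\delta$ with $\ell+\bar\mu r\le|p-X_r|-\delta$. Since $2R\le|p-X_r|\le4R$, we have $\ell\in(0,4R]$. By (8), the pair $(p,\ell)$ was not discarded and $r\le s(p,\ell)$. Moreover,
$$Y_r^e\ge e\cdot p-|p-X_r|+\bar\mu r>e\cdot p-\ell-2\delta,$$
so $E(p,\ell)$ occurs. Summing over all pairs gives
$$\pi(X,G)\le m+Cm(R/\delta)^{(d+1)/2}\le CmL^{\frac{d+1}2\cdot\frac ba}.$$
By (1), taking $b$ close to $b_*$ proves the upper bound in Theorem 2.1.

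*Step 4: a short window.* Use Step 1 with $t_*=\frac12$, and let $S\subset[1-L^{-4K},1]$ be finite. Since $2\kappa-1<4K-2$, we may take $b$ so close to $b_*$ that $1/a<4K-2$. Then $\delta^2L^{4K}\ge cL^2$. Hence the oscillation of $X$ over the window exceeds $\delta$ with probability at most $m$.

For $p\in\mathcal N$, let $s_p\in S$ maximize $\operatorname{dist}(p,G(s))$, and call the maximum $\varrho_p$. If $\varrho_p>0$, separation and (7) give
$$P\big(|X_{s_p}-p|<\varrho_p+3\delta\big)\le Cm.$$
Suppose that $X_r\notin G(r)$ for some $r\in S$, that $|X_r|\le R$, and that the oscillation is at most $\delta$. Then the point $p$ from (8) satisfies $\varrho_p>0$ and $|X_{s_p}-p|\le\varrho_p+2\delta$. Therefore
$$\pi(X,G)\le2m+Cm|\mathcal N|\le CmL^{\frac{d-1}2\cdot\frac ba},$$
and (1) completes the proof. ∎

## 3 Stochastic Control under Quantile Constraints

### 3.1 Construction of Unfavorable Controls

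We first show that it is enough to work with finitely many half-spaces.

**Lemma 3.1.** *Let $X\in\mathcal X$, and let $s_1,\dots,s_N\in[t_*,1]$ be dates, not necessarily distinct. Let $H_i=\{y:e_i\cdot y>y_i\}$, where the $e_i$ are unit vectors, all equal if $d=1$. Suppose that $P(X_{s_i}\in H_i)\le m/2$ for all $i$. Then there is a target $G(s)=\{y:e(s)\cdot y\le\beta(s)\}$, with $e,\beta$ continuous, that satisfies (2) and*
$$\pi(X,G)\ge\tfrac12P(X_{s_i}\in H_i\text{ for some }i).$$

*Proof.* Call the last probability $p$, and assume $p>0$. After raising each $y_i$ slightly, we have $P(X_{s_i}\in\bar H_i)\le m/2$, and the union still has probability greater than $p/2$.

By path continuity, $P(X_s\in H_i)\le m$ for $s$ near $s_i$. By Fatou's lemma, the union keeps probability greater than $p/2$ when the dates are moved slightly. We may thus assume that the $s_i$ are interior points of disjoint closed intervals $J_i\subset[t_*,1]$ on which $P(X_s\in H_i)\le m$.

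Choose $R'\ge\max_iy_i$ with $P(\sup_t|X_t|>R')\le m$. Take a continuous unit vector $e(s)$ equal to $e_i$ on $J_i$. Take a continuous $\beta$ with $\beta(s_i)=y_i$, $\beta\ge y_i$ on $J_i$, and $\beta=R'$ elsewhere. This target has the required properties. ∎

The idea is now to give each half-space its own control, which reaches that half-space much more often than any other. The next definition describes when this is possible.

**Definition 3.1.** Let $b\in(\frac12,1)$, $D\ge1$ and $h\in(0,1)$. A *$(b,D,h)$-configuration* consists of dates $s_i\in[\frac12,1]$, unit vectors $e_i$ and numbers $x_i\in[1,Ds_i^b]$, for $1\le i\le N$ with $N\le h^{-d}$, subject to the following condition. Put
$$z_i(t)=\big(x_i-D(s_i-t)^b\big)^+e_i,\qquad0\le t\le s_i.$$
Whenever $l\ne i$ and $0\le t\le\min(s_i,s_l)$, we require
$$x_l-e_l\cdot z_i(t)\ge\sqrt{u^a\max(s_l-t,\ u/100)},\qquad u:=\max(s_i-t,h).\tag{9}$$

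**Lemma 3.2.** *Fix $\varepsilon\in(0,1)$, and $b,D$ with $q:=D^2b^2/(Ka)<1$. Let $m$ be sufficiently small, and take any $(b,D,h)$-configuration with $h\ge L^{-(1-\varepsilon)/a}$. Then there are open half-spaces $H_i$ with normals $e_i$, and a martingale $X\in\mathcal X$ in the Brownian filtration with $\sigma\in\{I,\sqrt KI\}$, such that*
$$P(X_{s_i}\in H_i)\le m/2\ \text{ for all }i,\qquad P(X_{s_i}\in H_i\text{ for some }i)\ge Nm/6.$$

*Proof.* Choose $\nu\in(0,1]$ with $(1+\nu)^4q\le1$. Put
$$\lambda=\frac\nu{100K},\qquad\Lambda=(1+\nu)\sqrt{2L},\qquad H_i=\{y:e_i\cdot y>\Lambda x_i\}.$$

*Step 1: the $i$-th control.* Let $t_0=0$ and $t_1=\lambda/2$. For $j\ge1$, set $t_{j+1}=t_j+\lambda(s_i-t_j)$ as long as $s_i-t_j>\lambda h$. At the first $j$ for which this fails, put $n=j+1$ and $t_n=s_i$.

Write $\Delta_j=t_{j+1}-t_j$ for $j<n$, $\Delta_n=\Delta_{n-1}$, and $u_j=\max(s_i-t_j,h)$. Then
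$$n\le C\log L,\qquad c\le\Delta_{j+1}/\Delta_j\le C,\qquad\Delta_j\le\lambda u_j,\qquad Lu_j^a\ge L^\varepsilon.\tag{10}$$

Let $\Gamma_j$ be the ball of radius $\sqrt{\Delta_j}$ around $\Lambda z_i(t_j)$. For $j=n$, keep only the half of this ball that lies in $H_i$. Note that $z_i(0)=0$. Let $U_j$ be the event that $X_{t_k}\in\Gamma_k$ for all $k\le j$.

The $i$-th control has zero drift. For $j<n$, it uses $\sigma=\sqrt KI$ on $[t_j,t_{j+1})$ if $U_j$ holds. In all other cases it uses $\sigma=I$. Denote the resulting law by $P_i$, and put $p_i=P_i(X_{s_i}\in H_i)$.

*Step 2: reaching $H_i$.* For $y\in\Gamma_j$ and $y'\in\Gamma_{j+1}$, (10) and the Cauchy–Schwarz inequality give
$$\frac{|y'-y|^2}{\Delta_j}\le(1+\nu)\Lambda^2\int_{t_j}^{t_{j+1}}|\dot z_i|^2dt+C.$$
The volume of $\Gamma_{j+1}$ is at least $c\Delta_j^{d/2}$. Integrating the Gaussian density, we get, for some $c\in(0,1)$,
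$$P_i(U_{j+1})\ge c\,P_i(U_j)\exp\Big(-\frac{(1+\nu)\Lambda^2}{2K}\int_{t_j}^{t_{j+1}}|\dot z_i|^2dt\Big).$$
Now $\int_{t_j}^{s_i}|\dot z_i|^2dt\le Kq\,u_j^a$ and $(1+\nu)q\Lambda^2/2\le L/(1+\nu)$. Hence
$$p_i\ge P_i(U_n)\ge c^nP_i(U_j)\exp\Big(-\frac{Lu_j^a}{1+\nu}\Big),\qquad0\le j\le n.\tag{11}$$

*Step 3: avoiding $H_l$ for $l\ne i$.* Let $j$ be the largest index such that $t_j<s_l$ and $U_j$ holds. On the event that this index equals a given $j$, we have $X_{s_l}=X_{t_j}+\xi_j$. Here $\xi_j$ is the Wiener integral over $[t_j,s_l]$ of the deterministic function equal to $\sqrt K$ before $t_{j+1}$ and to $1$ afterwards. For $j=n$ this function is identically $1$.

The vector $\xi_j$ is Gaussian and independent of $\mathcal F_{t_j}$. Put $V_j=\max(s_l-t_j,u_j/100)$. By (10), the variance of $e_l\cdot\xi_j$ is at most
$$s_l-t_j+K\Delta_j\le(1+\nu)V_j.$$
By (9) and $\Delta_j\le V_j$, the distance from $\Gamma_j$ to $H_l$ is at least $(\Lambda u_j^{a/2}-1)\sqrt{V_j}$. Since $Lu_j^a\ge L^\varepsilon$, for small $m$ we obtain
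$$P_i(X_{s_l}\in H_l)\le\sum_{j:\,t_j<s_l}P_i(U_j)\exp\Big(-\frac{(\Lambda u_j^{a/2}-1)^2}{2(1+\nu)}\Big)\le\sum_{j=0}^nP_i(U_j)e^{-Lu_j^a}.$$
Combining this with (11) gives
$$P_i(X_{s_l}\in H_l)\le(n+1)c^{-n}e^{-\nu L^\varepsilon/(1+\nu)}\,p_i\le p_i/N,\tag{12}$$
because $n$, $c^{-n}$ and $N$ are bounded by powers of $L$.

*Step 4: mixing.* Let $P_0$ be the law of the driftless process with $\sigma=\sqrt KI$ before $t_1$ and $\sigma=I$ afterwards. Since $x_l\ge1$ and $1+Kt_1\le1+\nu$,
$$P_0(X_{s_l}\in H_l)\le e^{-(1+\nu)L}\le m/6.$$
Put $w_i=m/(6p_i)$ for $1\le i\le N$. By (11) with $j=0$, we have $p_i\ge L^{-C}m^{1/(1+\nu)}$. Thus $\sum_{i\ge1}w_i\le1$ for small $m$. Let $w_0=1-\sum_{i\ge1}w_i$.

All these controls agree before $t_1$, and their later decisions use only values of $X$ from time $t_1$ on. The variable $W_{t_1/2}-\frac12W_{t_1}$ is atomless, $\mathcal F_{t_1}$-measurable and independent of $(W_t)_{t\ge t_1}$. Use it at time $t_1$ to select control $i$ with probability $w_i$. For the resulting process, (12) yields
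$$P(X_{s_l}\in H_l)\le\frac m6+w_lp_l+\sum_{i\ne0,l}\frac{w_ip_i}N\le\frac m2.$$
The probability of the union is at least $\sum_{i\ge1}w_ip_i=Nm/6$. ∎

*Proof of the lower bounds in Theorems 2.1 and 2.2.* We give three families of half-spaces and apply Lemma 3.1 to each.

*Step 1: the exponent $\frac{d-1}2\kappa$, for $d\ge2$ and $K>1$.* Take $D=1$ and $b\in(b_*,1)$, so that $q<1$ by (1). Let $h=L^{-(1-\varepsilon)/a}$ and $s_i=x_i=1$. Let $(e_i)$ be a maximal family of unit vectors with $|e_i-e_l|^2\ge2h^b$ for $i\ne l$. Its size $N$ is of order $h^{-b(d-1)/2}$. With $\tau=1-t$,
$$1-e_l\cdot z_i(t)\ge1-(1-h^b)(1-\tau^b)\ge\max(h,\tau)^b=u^b,$$
which implies (9). Lemma 3.2 applies, with $N\ge cL^{(1-\varepsilon)\frac{d-1}2\cdot\frac ba}$. Now let $\varepsilon\downarrow0$ and $b\downarrow b_*$. All dates equal $1$, so this serves for both theorems.

*Step 2: the exponent $\frac K5-\frac12$.* We may assume $K>15/2$, since otherwise this exponent is at most $1$ and Step 3 covers it. Put $1/a=6K/5-3$ and $D=7/4$. Then $0<a<1$ and
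$$q=\frac{49}{64K}\Big(\frac1a+2+a\Big)<\frac{49}{64}\cdot\frac65<1.$$
Let all $e_i$ be the same unit vector. Index the dates and levels by $\omega\in\{0,1\}^k$:
$$s_\omega=1-\zeta\sum_{j=0}^{k-1}\omega_j64^{-j},\qquad x_\omega=\frac32-\frac65\zeta^b\sum_{j=0}^{k-1}\omega_j64^{-bj}.$$
Fix $\zeta>0$, independent of $k$, so small that $s_\omega\ge\max(t_*,\frac12)$ and $1\le x_\omega\le Ds_\omega^b$. Put $h=\zeta64^{-k}$, so that $N=2^k=(\zeta/h)^{1/6}$.

Suppose that two indices first differ at place $j$. The differences of their dates and of their levels have the same sign. Since $64^{-b}\le\frac18$, the absolute differences lie in $\zeta64^{-j}[\frac{62}{63},\frac{64}{63}]$ and $\frac65(\zeta64^{-j})^b[\frac67,\frac87]$, respectively. Hence, for $i\neq l$,
$$\Delta:=|s_i-s_l|\ge h,\qquad\Delta^b\le|x_i-x_l|\le\tfrac75\Delta^b.$$

We verify (9). If $z_i(t)=0$, its left side is at least $1$ and its right side is at most $1$. Otherwise the left side equals $x_l-x_i+D\tau^b$, where $\tau=s_i-t$.

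If $s_l>s_i$, this is at least $\Delta^b+\tau^b\ge(s_l-t)^b$. As $s_l-t\ge u$, (9) holds.

If $s_l<s_i$, then $h\le\Delta\le\tau=u$. By the Cauchy–Schwarz inequality, the sum of $x_i-x_l$ and the right side of (9) is at most
$$\tau^{a/2}\Big(\tfrac75\sqrt\Delta+\sqrt{1.01\,\tau-\Delta}\Big)\le\sqrt{2.96\cdot1.01}\;\tau^b<D\tau^b.$$
So (9) holds again.

Take the largest $k$ with $h\ge L^{-(1-\varepsilon)/a}$. Lemma 3.2 applies with $N\ge cL^{(1-\varepsilon)/(6a)}$, and $1/(6a)=\frac K5-\frac12$.

*Step 3: the Brownian exponents.* This step is the classical Bonferroni argument. Let $X=W$, and define $u$ by $\bar\Phi(u)=m/2$, so that $u^2\sim2L$. Take directions from a maximal $C_0/u$-separated set of unit vectors, or a single direction if $d=1$. Take dates from a grid of mesh $C_0^2/u^2$ in $[t_*,1]$. For every resulting pair $(s_i,e_i)$, put $H_i=\{y:e_i\cdot y>u\sqrt{s_i}\}$.

The variables $\chi_i=e_i\cdot W_{s_i}/\sqrt{s_i}$ are standard normal. Their correlations satisfy $1-\rho_{il}\ge\frac18(|e_i-e_l|^2+|s_i-s_l|)$. Since $\bar\Phi(v)e^{v^2/2}$ decreases,
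$$P(\chi_i>u,\ \chi_l>u)\le P(\chi_i+\chi_l>2u)\le\bar\Phi(u)e^{-u^2(1-\rho_{il})/4}.$$
For $C_0$ large, depending only on $d$, the sum of the right side over $l\ne i$ is at most $\bar\Phi(u)$. By Bonferroni's inequality, the union has probability at least $Nm/4$, and $N\ge cL^{(d+1)/2}$. This completes the proof of Theorem 2.1.

Using only the date $1$ gives $N\ge cL^{(d-1)/2}$. This covers the remaining cases $K=1$ and $d=1$ of Theorem 2.2. ∎

**Remark 3.1.** The range of exponents in Lemma 2.3 is optimal, except possibly for its endpoint. If (5) held for some $b>b_*$, Step 4 of the proof of the upper bounds would contradict the lower bound in Theorem 2.2 for $d=2$.

### 3.2 Connection to DPP

Fix a target $G$ on $[t_*,1]$, a family $\mathcal U\subset\mathcal X$ of controlled processes, and a bounded Borel reward $f$ on path space. Define
$$V(m)=\sup\{E[f(X)]:X\in\mathcal U\text{ satisfies (2)}\},$$
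$$\widehat V(y)=\sup\{E[f(X)]:X\in\mathcal U,\ \mathcal M_y^+(X,G)\ne\emptyset\}.$$
The first is the problem posed in [6]. The second is the problem that one auxiliary supermartingale describes. When $\{(s,x):x\notin G(s)\}$ is relatively open, it has a single expectation constraint, namely a bound on the probability of ever missing the target. It is then the type of problem for which the one-martingale method of [1, 2] was designed.

**Proposition 3.1.** *We have $\widehat V(m)\le V(m)\le\widehat V(\Pi(m,t_*))$. In particular, for $\varepsilon>0$ and $m$ below a threshold independent of $\mathcal U,G,f$,*
$$\widehat V(m)\le V(m)\le\widehat V\big(mL^{\frac{d+1}2\kappa+\varepsilon}\big).$$
*For $\mathcal U=\mathcal X$ and any $y<\Pi(m,t_*)$, there are $G$ and $f$ with $V(m)>\widehat V(y)$.*

*Proof.* The inequalities follow from Lemma 2.1 and Theorem 2.1. If $y<\Pi(m,t_*)$, choose $(X,G)$ satisfying (2) and a finite set $S$ on which the target is missed with probability greater than $y$. Let $f$ be the indicator of missing the target on $S$. Then $V(m)>y\ge\widehat V(y)$. ∎

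## 4 Applications in Quantitative Finance

### 4.1 State, Floor, Drawdown Constraints

We consider the quantile versions of three constraints discussed in [6]. Throughout, $X\in\mathcal X$, the window $[t_*,1]$ is fixed, and $m\to0$.

**Case 1: State constraint.** Theorem 2.1 applies directly when the permitted regions are closed and convex.

**Case 2: Floor constraint.** Let $d=1$, and let $X$ be the rescaled log-wealth. For example, Assumption 2.1 holds in the Black–Scholes market when the fraction of wealth in the stock stays between two positive bounds. Then $K$ is the squared ratio of these bounds.

Suppose that a continuous deterministic floor is breached with probability at most $m$ at each date of the window. Then it is breached during the window with probability at most $mL^{\kappa+o(1)}$. Over the class $\mathcal X$, the exponent cannot be reduced below $\max\{1,\frac K5-\frac12\}$. In contrast, for a martingale and a constant floor, (4) gives the bound $(1+\sqrt K)m$.

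**Case 3: Drawdown constraint.** Let $d=1$ and $X^*_s=\max_{r\le s}X_r$. The process $X^*-X$ does not satisfy Assumption 2.1, but the upper bound still holds.

**Theorem 4.1.** *Fix $t_*\in(0,1)$ and $\varepsilon>0$, and let $m$ be sufficiently small. Let $d=1$, $X\in\mathcal X$, and let $g:[t_*,1]\to[0,\infty)$ be continuous. If $P(X^*_s-X_s>g(s))\le m$ for all $s\in[t_*,1]$, then*
$$P\big(X_s^*-X_s>g(s)\text{ for some }s\in[t_*,1]\big)\le mL^{\kappa+\varepsilon}.$$

*Proof.* Lemma 2.2 applies to $Y_t=X_t^*-X_t+\bar\mu t$. Put $t'=t_*/(64K)$. Choose $b,R,\delta$ as in Step 1 of the proof of the upper bounds, with $t'$ in place of $t_*$.

We first show that (7) holds for $Y$. Suppose that $s\ge t_*$ and $P(Y_s>x)\le m$. By (3) with $r=0$, we have $x\ge\sqrt{t_*L}$ for small $m$. Put
$$\tilde Y_t=X^*_{\min(t,\,s-t')}-X_t+\bar\mu t,$$
and let $O$ be the oscillation of $X$ on $[s-t',s]$. Then $\tilde Y_s\le Y_s\le\max(\tilde Y_s,O+\bar\mu)$. Lemma 2.3 applies to $\tilde Y$ with $t'$ in place of $t_*$, and gives $P(\tilde Y_s>x-3\delta)\le Cm$. Also,
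$$P(O+\bar\mu>x-3\delta)\le P\big(O>\tfrac12\sqrt{t_*L}\big)\le2e^{-(2-o(1))L}\le m.$$
Together with (4), these bounds prove (7) for $Y$.

Now fix a finite set $S\subset[t_*,1]$. For $\ell\in\delta\mathbb Z\cap[0,3R]$, let $s(\ell)$ be the last date in $S$ with $g(s)+\bar\mu s\le\ell$, if there is one. By (7),
$$P\Big(\max_{r\le s(\ell)}Y_r>\ell-3\delta\Big)\le Cm.$$
Suppose that $\sup_t|X_t|\le R$ and $X_r^*-X_r>g(r)$ for some $r\in S$. Let $\ell$ be the least multiple of $\delta$ with $\ell\ge Y_r$. Then $\ell\le3R$, $r\le s(\ell)$ and $Y_r>\ell-\delta$. Hence a breach on $S$ has probability at most $m+CmR/\delta\le CmL^{b/a}$. Let $S$ increase to a dense set, and take $b$ close to $b_*$. ∎

### 4.2 Simultaneous Value-at-Risk Constraints

Let $X_1$ be the vector of gains of $d\ge2$ assets. For a portfolio given by a unit vector $e$, its value-at-risk threshold is
$$q_m(e)=\sup\{x:P(e\cdot X_1<x)\le m\}.$$
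The next result gives the exact worst-case exponent for the event that some portfolio falls below its own threshold.

**Theorem 4.2.** *For $d\ge2$, as $m\to0$,*
$$\sup_{X\in\mathcal X}P\big(e\cdot X_1<q_m(e)\text{ for some unit vector }e\big)=mL^{\frac{d-1}2\kappa+o(1)}.$$

*Proof.* The event says that $X_1$ lies in the union of all open half-spaces of probability at most $m$. This union is essentially the wet part of the law of $X_1$; see [15]. It has a countable subcover, so it suffices to bound finite unions. The upper bound then follows from Lemma 3.1 and Theorem 2.2, both at level $2m$. The lower bound follows from the families with all dates equal to $1$ in Steps 1 and 3 of the proof of the lower bounds. ∎

## 5 Conclusions

Under a running quantile constraint at level $m$, the auxiliary supermartingale cannot in general start from $m$. For uniformly elliptic controls with bounded coefficients, and convex targets imposed away from the initial time, multiplying $m$ by a power of $\log(1/m)$ is sufficient and, in the worst case, necessary. The power is of order $dK$ on fixed windows. It is exactly $\frac{d-1}2(K+\sqrt{K^2-K})$ on the short windows of Theorem 2.2. The exact power on a fixed window remains open for $K>1$, as does the question whether it exceeds the Brownian value for every $K>1$.
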